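# Parallel Coordinate Ascent Variational Inference with a Joint Line Search for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate ascent variational inference (CAVI) is known to converge for log-concave targets when its factors are updated one at a time. Updating them simultaneously can diverge even for a Gaussian target, and the existing guarantees of convergence to the optimum require weak interactions. We remove this requirement. Our algorithm computes the usual CAVI updates in parallel and damps them in natural parameters by one common factor, chosen by a joint line search. We prove that (i) it converges to the global mean-field optimum for every log-concave target whose coupling potential grows at most polynomially; (ii) with condition number $\kappa$ it needs $O(\kappa^2\log(1/\epsilon))$ rounds, with a contraction factor independent of the dimension and the number of factors; and (iii) random bundles of factors give a linear speedup up to a spectral threshold. We also find the exact threshold below which constant damping always converges, and show that the fully parallel rate is tight up to a constant. The fully parallel guarantees allow convex separable terms, such as $L_1$ priors and constraints.

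## 1 Introduction

Mean-field variational inference approximates a distribution by a product of $K$ factors. It is widely used in Bayesian regression, classification and latent variable modelling, and its standard solver is CAVI [7]. Arnese and Lacker [3] proved that cyclic CAVI converges for log-concave targets. Lavenant and Zanella [14] obtained the tight rate for random scan. Both results concern one update at a time, so the number of sequential stages is at least proportional to $K$.

Parallel CAVI avoids this bottleneck but is less stable [18]. Bhattacharya, Pati and Yang [5] prove contraction when a generalized correlation is small. Caprio, Corenflos and Power [10] treat any number of factors, provided that a nonnegative matrix of interaction strengths has spectral radius below one. Such conditions fail for many well-conditioned targets.

A common remedy is damping in natural parameters, which is a natural-gradient step [11]. Baqué et al. [4] justify it for discrete random fields, without a guarantee of global optimality. The global rates for mirror descent [15] do not apply in general, because the objective is not convex under mixing of factors. Wasserstein gradient and proximal methods have global rates [13, 24], but they replace the CAVI update by a different operation. These works leave the following question open.

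> Does log-concavity alone suffice for damped parallel CAVI to reach the mean-field optimum, and can its rate be independent of the number of factors?

Bian, Li, Liu and Yang [6] faced a similar obstacle in $L_1$-regularized optimization, where simultaneous coordinate updates can diverge beyond a spectral threshold [8]. Building on Tseng and Yun [21], they compute the directions for a bundle of coordinates independently and then run a single line search for the whole bundle. We carry this idea from coordinates to probability distributions and answer both parts of the question affirmatively.

Our contributions are a lower bound on the accepted step, a global convergence theorem without smoothness, explicit linear and sublinear rates, and matching examples. The analysis uses the transport convexity of the objective, as in [3, 13, 14]. The new difficulty is that a damped update neither minimizes the objective over a factor nor follows a transport geodesic. We handle it with a Lyapunov function that adds to the optimality gap the part of a KL divergence due to the entropy and the separable terms.

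## 2 Mean-Field Variational Inference

Table 1 collects the notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $x=(x_1,\dots,x_K)$ | variable in $\mathbb R^d$, with blocks $x_j\in\mathbb R^{d_j}$ |
| $q=\bigotimes_j q_j$, $\;q_{-j}$ | product measure, and the product without factor $j$ |
| $\mathcal B$, $\;P=pK$ | bundle of factors, and its expected size |
| $\mathrm{KL}$, $\;W_2$ | relative entropy and quadratic Wasserstein distance |
| $D_u(y,x)$ | $u(y)-u(x)-\nabla u(x)\cdot(y-x)$ |

The target is a probability density
$$\pi(x)\propto\exp\Big(-V(x)-\sum_j\psi_j(x_j)\Big).$$
Throughout, $V:\mathbb R^d\to\mathbb R$ is convex and of at most polynomial growth. Each $\psi_j:\mathbb R^{d_j}\to(-\infty,\infty]$ is convex and lower semicontinuous. Up to a constant, $\mathrm{KL}(q\|\pi)$ equals
$$F(q)=\int V\,dq+h(q),\qquad h(q)=\sum_j h_j(q_j),\qquad h_j(q_j)=\int(\psi_j+\log q_j)\,dq_j .$$
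A minimizer $q^*$ over product measures exists, since these form a weakly closed set and KL has weakly compact sublevel sets. Fix one and write $\Delta(q)=F(q)-F(q^*)$.

For rates we use the following assumption.

**Assumption (S).** There are constants $0\le\mu\le m\le1$ and $\rho>0$ such that:

- $V-\frac\mu2|x|^2$ is convex and $\nabla V$ is $\rho$-Lipschitz.
- Every section $u(y)=V(y,x_{-j})$ has *curvature in $[m,1]$*, meaning that $u-\frac m2|y|^2$ and $\frac12|y|^2-u$ are convex.

The upper curvature bound $1$ is a normalization. Necessarily $\rho\ge m$, and one can take $\rho\le K$ [17]. All iterations below commute with invertible linear changes of variable within blocks, so the constants may be computed in the most favourable such coordinates. If $V$ has condition number $\kappa$, a global rescaling gives $\rho=1$ and $m=\mu=1/\kappa$.

### 2.1 Sequential CAVI

With the other factors fixed, $F$ is minimized over factor $j$ by
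$$\hat q_j\propto e^{-\hat u_j-\psi_j},\qquad \hat u_j(y)=\int V(y,x_{-j})\,dq_{-j}. \tag{1}$$
In particular $q^*$ is a fixed point of (1). It is therefore log-concave and has all moments.

Sequential CAVI applies (1) to one factor at a time. For smooth, strongly log-concave targets, the known bounds are $O(K^2\kappa^2\log(1/\epsilon))$ updates for cyclic scan [3] and $O((K/\mu)\log(1/\epsilon))$ for random scan [14].

### 2.2 Parallel CAVI

Parallel CAVI replaces every $q_j$ by $\hat q_j$ at once. For $V=\frac12x^\top Ax$ with unit diagonal and $\psi=0$, the means follow the Jacobi iteration $a\leftarrow(I-A)a$. This is unstable when $\lambda_{\max}(A)>2$. An example is $A=\frac12(I+\mathbf1\mathbf1^\top)$ with $K=4$, whose condition number is only $5$. Some control of the step is thus necessary.

## 3 The Proposed LS-CAVI Algorithm

A state consists of potentials $u_j$ and the probability densities $q_j\propto e^{-u_j-\psi_j}$. We call it *admissible* if each $u_j$ is finite, convex and of at most polynomial growth. Under (S) we also require curvature in $[m,1]$. One admissible start is $u_j^0=V(\cdot,\bar x_{-j})$, for any $\bar x$ with $\pi(\bar x)>0$.

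For $\alpha\in(0,1]$, define the damped update
$$u_j^\alpha=(1-\alpha)u_j+\alpha\hat u_j,\qquad q_j^\alpha\propto q_j^{1-\alpha}\hat q_j^{\,\alpha}.$$
Let $q^{\alpha,\mathcal B}$ apply this update to the factors in $\mathcal B$ and keep the others. We write $q^\alpha$ when all factors are updated. For a parameter $\sigma\in(0,1]$, a step is accepted if
$$F(q^{\alpha,\mathcal B})\le F(q)-\frac\sigma\alpha\,\mathrm{KL}(q\,\|\,q^{\alpha,\mathcal B}). \tag{2}$$

> **Algorithm 1: Line-search CAVI (LS-CAVI)**
>
> Choose $p\in(0,1]$, $\sigma\in(0,1]$ and an admissible $q^0$. For $t=0,1,2,\dots$, with $q=q^t$:
> 1. Put each factor in $\mathcal B$ independently with probability $p$.
> 2. For all $j\in\mathcal B$ **in parallel**, compute $\hat u_j$ by (1).
> 3. Let $\alpha_t$ be the first of $1,\frac12,\frac14,\dots$ that satisfies (2).
> 4. Set $q^{t+1}=q^{\alpha_t,\mathcal B}$.

The main case is $p=1$, which is deterministic and fully parallel. As in [6], the directions ignore one another and one scalar search accounts for their interaction. The algorithm uses none of $\mu$, $m$ and $\rho$.

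### 3.1 LS-CAVI in Conjugate Models

Suppose that, up to constants, $u_j^0$ and all possible $\hat u_j$ have the form $-\theta_j\cdot T_j(y)$ for a fixed statistic $T_j$. The update is then
$$\theta_j\leftarrow(1-\alpha)\theta_j+\alpha\hat\theta_j,$$
so the factors stay in the exponential families used by ordinary CAVI. The divergence in (2) is a sum of Bregman divergences of log-partition functions, and each factor computes its own term. A trial step needs one evaluation of $F$, the negative evidence lower bound. The $\hat\theta_j$ are computed once per round.

## 4 Convergence of LS-CAVI

We treat the line search, global convergence and the rates in that order. Proofs are in Appendix A.

We first put all product measures on one probability space. This is needed only for the analysis. Let $Z\sim q^*$. For a product measure $r$ with all moments finite, let $X_j^r$ be the image of $Z_j$ under the optimal quadratic transport map from $q_j^*$ to $r_j$. Then $X^r\sim r$. With $\langle A,B\rangle=\mathbb E[A\cdot B]$ and the associated norm, we have $\|X^r-Z\|=W_2(r,q^*)$.

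For an admissible $q$, put $u(x)=\sum_ju_j(x_j)$, and define $\hat u$ and $u^\alpha$ likewise. The *slack* of $r$ relative to $q$ is
$$s(r,q)=h(r)-h(q)+\langle\nabla u(X^q),X^r-X^q\rangle .$$
It is a sum over blocks. The gradient exists almost surely, because $q$ has a density. The *interaction* is
$$I(r,q)=\int V\,dr-\int V\,dq-\sum_j\Big(\int V\,d(r_j\otimes q_{-j})-\int V\,dq\Big).$$

**Lemma 1.** *Let $q$ be admissible, $X=X^q$ and $\alpha\in(0,1]$. Then every $q'=q^{\alpha,\mathcal B}$ is admissible, and the following hold.*

*(a) If $r$ is a product measure with all moments and $h(r)$ finite, then $s(r,q)\ge0$ and*
$$\mathrm{KL}(r\|q)=s(r,q)+\mathbb E\,D_u(X^r,X).$$

*(b) The objective changes by*
$$F(q')-F(q)=-\frac1\alpha\mathrm{KL}(q\|q')-\frac{1-\alpha}\alpha\mathrm{KL}(q'\|q)+I(q',q).$$
*Under (S), $I(q',q)\le\frac{\rho-m}2\|X^{q'}-X\|^2$.*

*(c) Put $e=\nabla u^\alpha(X^{q^\alpha})-\nabla u^\alpha(X)$ and $W=W_2(q,q^*)$, and take $\mu=0$ if (S) is not assumed. Then*
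$$s(q^*,q^\alpha)\le(1-\alpha)s(q^*,q)-\alpha\Delta(q)-\frac{\alpha\mu}2W^2+s(q,q^\alpha)+\|e\|W .$$

Parts (a) and (b) control the line search. Part (c) covers rounds in which the objective barely moves. This can happen because $u_j$ averages old potentials, much as in dual averaging [23], and may hold a factor at a kink or a constraint. Such a round reduces the slack instead.

**Theorem 1 (Termination of the line search).**

*(a) There is $\underline\alpha>0$, depending only on the target and $q^0$, such that $\alpha_t\ge\underline\alpha$ for all $t$.*

*(b) Assume (S) with $m>0$. For every admissible state and every bundle, each $\alpha\in(0,1]$ with $\alpha<2m/\rho$ satisfies (2) with parameter*
$$\sigma_\alpha=\min\{1,\;2-\alpha\rho/m\}.$$
*Hence Algorithm 1 makes at most $1+\lceil\log_2(\rho/m)\rceil$ trials per round, and $\alpha_t\ge m/(2\rho)$.*

**Theorem 2 (Global convergence).** *For $p=1$, we have $F(q^t)\downarrow F(q^*)$ and $R:=\sup_tW_2(q^t,q^*)<\infty$. Every weak limit point of $(q^t)$ minimizes $F$. Assumption (S) is not needed.*

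Write $\Delta_t=\Delta(q^t)$ and $E_0=\Delta_0+s(q^*,q^0)$. By Lemma 1(a), $E_0\le\Delta_0+\mathrm{KL}(q^*\|q^0)<\infty$.

**Theorem 3 (Convergence rate).** *Assume (S) and $p=1$. Let the steps $\alpha_t\in(0,1]$ be chosen in any way that satisfies (2).*

*(a) If $\mu>0$, then*
$$\frac\mu2W_2^2(q^t,q^*)\le\Delta_t\le E_0\prod_{i<t}(1-\sigma\mu\alpha_i),\qquad E_0\le\frac1{2\mu}\int|\nabla V-\nabla u^0|^2\,dq^0 .$$

*(b) For every $\mu\ge0$, the radius $R$ is finite and*
$$\Delta_t\le\frac{2\max\{E_0,R^2\}}{2+\sigma\sum_{i<t}\alpha_i}.$$

By Theorems 1 and 3, LS-CAVI converges at rate $O(1/t)$ whenever (S) holds. If $\mu>0$, it reaches $\Delta_t\le\epsilon<E_0$ within
$$T_\epsilon=\Big\lceil\frac{2\rho}{\sigma m\mu}\log\frac{E_0}\epsilon\Big\rceil \tag{3}$$
rounds. In terms of the condition number, this is $O(\kappa^2\log(E_0/\epsilon))$ for fixed $\sigma$.

The same theorems show that **every constant damping factor $\alpha\in(0,1]$ below $2m/\rho$ gives convergence**, with $\sigma_\alpha$ in place of $\sigma$. In particular, undamped parallel CAVI converges whenever $\rho<2m$.

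The next result covers machines with fewer than $K$ processors.

**Theorem 4 (Speedup with random bundles).** *Assume (S) with $\mu>0$, and put $\omega=1-p+p\rho$.*

*(a) With the constant step $\alpha=m/\omega$ in place of the search,*
$$\mathbb E\Delta_t\le\Big(1-\frac{pm\mu}{\omega}\Big)^tE_0 .$$

*(b) If $\psi=0$, Algorithm 1 with $\sigma=\frac12$ satisfies*
$$\mathbb E\Delta_t\le\Big(1-\frac{pm\mu}{32\,\omega}\Big)^t\Delta_0 .$$

In both cases the number of rounds is
$$O\Big(\frac{K/P+\rho}{m\mu}\log\frac{E_0}\epsilon\Big).$$
This bound falls in proportion to $1/P$ until $P$ reaches $K/\rho$, the analogue of the threshold in [8]. Convergence continues to hold for every larger $P$.

## 5 Examples

The examples in this section are analytic.

### 5.1 Gaussian Targets

Gaussian targets show that the damping threshold is exact and that the rate in (3) is tight.

**Theorem 5 (Sharpness).** *Let $0<2\mu\le m\le1$ and $p=1$. In each case below, there are a Gaussian target satisfying (S) with constants $\mu,m,\rho$ and an admissible start with $\Delta_0>0$ that have the stated property.*

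*(a) If $\rho\ge2m$, every constant step $\alpha\in[2m/\rho,1]$ gives $\Delta_t\ge\Delta_0$ for all $t$.*

*(b) If $\rho\ge2$, Algorithm 1 with any $\sigma$ gives*
$$\Delta_t\ge(1-4m\mu/\rho)^{2t}\Delta_0 .$$
*The same holds for exact line search. It holds for every constant step up to a positive factor independent of $t$.*

Take $\rho=2$ and $m=2\mu$. The condition number is then at most $\kappa=2/\mu$, and the bound in (b) is $(1-16/\kappa^2)^{2t}\Delta_0$. So the worst-case dependence of these step rules on the condition number is $\Theta(\kappa^2)$.

The construction combines two known effects: the zigzag of steepest descent [1], and the fact that Jacobi scaling can square a condition number [12].

### 5.2 Regression with $L_1$ Priors

For the Bayesian Lasso, take $V(x)=\frac12|y-\Phi x|^2$ with unit-norm columns and $\psi_j=c_j|x_j|$ with $c_j>0$. Then $m=1$, while $\mu$ and $\rho$ are the extreme eigenvalues of $\Phi^\top\Phi$. All updates have closed forms.

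For a design of full column rank, LS-CAVI needs $O((\rho/\mu)\log(E_0/\epsilon))$ rounds. By Theorem 4(a), bundles with $P\le K/\rho$ use the same order of total work as the random-scan bound. With more features than samples, Theorem 3(b) still applies. This quadratic case reduces to a convex problem in the means, so it can also be approached through [15].

Logistic regression has no such reduction. With Laplace priors it satisfies (S), after rescaling, with $m=\mu=0$, so the gap is $O(1/t)$. Adding a Gaussian prior gives the linear rate (3). If the logistic loss is replaced by the hinge loss, Theorem 2 still gives global convergence.

### 5.3 Discussions

As in [3, 14], the integrals in (1) are assumed to be exact, and we also assume exact evaluation of $F$. When $m=0$, our bound on $\underline\alpha$ may depend on the dimension. For $p<1$ we prove convergence of the line search only when $\psi=0$, and we do not claim that the factor $1/m$ is necessary for small bundles. Theorem 5 concerns the step rules it names and does not exclude faster methods with momentum.

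## 6 Concluding Remarks

A single line search makes parallel CAVI globally convergent under log-concavity, with no restriction on the strength of the interactions and no loss of conjugacy. For smooth, strongly log-concave targets, the worst-case number of rounds per constant-factor reduction of the error has order $\rho/(m\mu)$. Constant damping is safe exactly below $2m/\rho$. It remains open whether a method that only recombines natural parameters can accelerate this rate for non-Gaussian targets.

# Appendix

## A Full Proofs

We use the following standard facts. All transport maps are optimal for the quadratic cost.

- **(F1)** Let $T_0,T_1$ be transport maps from one absolutely continuous measure, with all second moments finite. Then $\int r\log r$ is convex along the pushforwards of that measure by $(1-\tau)T_0+\tau T_1$ [2, Proposition 9.3.9].
- **(F2)** Fix an absolutely continuous source with finite second moment. If the targets converge in $W_2$, the transport maps converge in probability [22, Corollary 5.23].
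- **(F3)** Let $u,w$ be finite convex functions with $\nabla^2u\preceq I$ and $\nabla^2w\succeq mI$, where $m>0$. The transport map from the probability density proportional to $e^{-u}$ to that proportional to $e^{-w}$ is $m^{-1/2}$-Lipschitz [9].
- **(F4)** Every moment is uniformly bounded on the set $\mathcal K$ of log-concave product measures with $F\le F(q^0)$.

Fact (F4) follows as in the appendix of [14]. Convexity and integrability give
$$V+\sum_j\psi_j\ge a|x|-b\qquad\text{for some }a>0. \tag{4}$$
The inequality $\int g\,dr\le\mathrm{KL}(r\|\pi)+\log\int e^g\,d\pi$, with $g=a|x|/2$, then bounds the first moment on $\mathcal K$. For log-concave measures, Borell's lemma bounds all higher moments in terms of the first.

### A.1 Proof of Lemma 1(a)

We first check admissibility. An admissible $q$ is log-concave, so it has all moments, and $\int\psi_j\,dq_j$ and $h_j(q_j)$ are finite. Averaging sections of $V$ preserves convexity, polynomial growth and the curvature bounds. Averaging (4) shows that $e^{-\hat u_j-\psi_j}$ is integrable. By Hölder's inequality, so is $e^{-u_j^\alpha-\psi_j}$.

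Put $G_u(r)=\int u\,dr+h(r)$. Since $q\propto e^{-u-\sum_j\psi_j}$,
$$\mathrm{KL}(r\|q)=G_u(r)-G_u(q). \tag{5}$$
Adding and subtracting $\langle\nabla u(X),X^r-X\rangle$ gives the identity in (a).

Let $r_\tau$ be the law of $X+\tau(X^r-X)$, which is a product measure. By (F1) and the convexity of the $\psi_j$,
$$h(r_\tau)-h(q)\le\tau\,(h(r)-h(q)).$$
Applying (5) to $r_\tau$ gives
$$0\le\mathbb E\big[u(X+\tau(X^r-X))-u(X)\big]+\tau\,(h(r)-h(q)).$$
Divide by $\tau$ and let $\tau\downarrow0$. The function $u$ is almost surely differentiable at $X$, and its subgradients grow polynomially. Dominated convergence yields $s(r,q)\ge0$. ∎

Under (S), a potential with curvature in $[m,1]$ satisfies both $D_u(y,x)\ge\frac m2|y-x|^2$ and $D_u(y,x)\ge\frac12|\nabla u(y)-\nabla u(x)|^2$. For $q'=q^{\alpha,\mathcal B}$, part (a) therefore gives
$$\min\{\mathrm{KL}(q\|q'),\mathrm{KL}(q'\|q)\}\ge\frac m2\|X^{q'}-X\|^2, \tag{6}$$
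$$\mathrm{KL}(q\|q^\alpha)\ge s(q,q^\alpha)+\frac12\|e\|^2. \tag{7}$$

### A.2 Proof of Lemma 1(b)

Fix $j\in\mathcal B$, and use the notation $G$ for this block alone. Up to a constant, $F(r_j\otimes q_{-j})=G_{\hat u_j}(r_j)$. Also $G_{u_j^\alpha}=(1-\alpha)G_{u_j}+\alpha G_{\hat u_j}$. Hence (5) gives
$$\mathrm{KL}(q_j\|q_j^\alpha)=-(1-\alpha)\mathrm{KL}(q_j^\alpha\|q_j)+\alpha\big[F(q)-F(q_j^\alpha\otimes q_{-j})\big]. \tag{8}$$
Because $h$ is separable,
$$F(q')-F(q)=\sum_{j\in\mathcal B}\big[F(q_j^\alpha\otimes q_{-j})-F(q)\big]+I(q',q).$$
Substituting (8) proves the identity.

Let $Y=X^{q'}$. The blocks of $Z$ are independent, so $(Y_j,X_{-j})\sim q_j'\otimes q_{-j}$. The first-order terms cancel, which gives
$$I(q',q)=\mathbb E\,D_V(Y,X)-\sum_j\mathbb E\,D_V\big((Y_j,X_{-j}),X\big).$$
Under (S), it follows that
$$I(q',q)\le\mathbb E\,D_V(Y,X)-\frac m2\|Y-X\|^2\le\frac{\rho-m}2\|Y-X\|^2. \tag{9}$$
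∎

### A.3 Proof of Lemma 1(c)

Almost surely $\nabla\hat u_j(X_j)=\mathbb E[\nabla_jV(X)\mid Z_j]$. Indeed, the right side is a subgradient of $\hat u_j$ at $X_j$, and $\hat u_j$ is almost surely differentiable there. Since $Z_j-X_j$ is a function of $Z_j$,
$$\langle\nabla\hat u(X),Z-X\rangle=\langle\nabla V(X),Z-X\rangle .$$
The $\mu$-convexity of $V$ now gives
$$h(q^*)-h(q)+\langle\nabla\hat u(X),Z-X\rangle\le-\Delta(q)-\frac\mu2W^2. \tag{10}$$
With $Y=X^{q^\alpha}$, the definition of the slack gives
$$s(q^*,q^\alpha)-s(q,q^\alpha)=h(q^*)-h(q)+\langle\nabla u^\alpha(Y),Z-X\rangle .$$
Substitute $\nabla u^\alpha(Y)=(1-\alpha)\nabla u(X)+\alpha\nabla\hat u(X)+e$. The right side becomes $(1-\alpha)s(q^*,q)$, plus $\alpha$ times the left side of (10), plus $\langle e,Z-X\rangle$. Apply (10) and Cauchy–Schwarz. ∎

We will also use (10) in the equivalent form
$$\Delta(q)+s(q^*,q)+\frac\mu2W^2\le\langle\nabla u(X)-\nabla\hat u(X),Z-X\rangle, \tag{11}$$
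in which $\nabla\hat u$ may be replaced by $\nabla V$.

### A.4 Proof of Theorem 1: Termination of the line search

**(a)** Let $q\in\mathcal K$ be admissible, and put $q'=q^{\alpha,\mathcal B}$. By (8), each $q_j'\otimes q_{-j}$ lies in $\mathcal K$. By (F4), all moments of the $q_j$ and $q_j'$ are bounded uniformly in $q$, $\alpha$ and $\mathcal B$.

Put $\delta_j=q_j'-q_j$. Telescoping twice gives
$$I(q',q)=\sum_{j<k}\int V\,d\Big(\bigotimes_{i<j}q_i'\otimes\delta_j\otimes\bigotimes_{j<i<k}q_i\otimes\delta_k\otimes\bigotimes_{i>k}q_i\Big).$$
Choose $\ell$ with $|V(x)|\le C\prod_j(1+|x_j|)^\ell$. By Cauchy–Schwarz and the inequality $\int(\sqrt{q_j'}-\sqrt{q_j})^2\le\mathrm{KL}(q_j'\|q_j)$,
$$\Big(\int(1+|y|)^\ell\,d|\delta_j|\Big)^2\le2\,\mathrm{KL}(q_j'\|q_j)\int(1+|y|)^{2\ell}\,d(q_j+q_j').$$
Thus $I(q',q)\le C'\,\mathrm{KL}(q'\|q)$, where $C'$ depends only on the target and $q^0$.

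By Lemma 1(b), the test (2) passes whenever $\alpha\le1/(1+C')$. An accepted state again lies in $\mathcal K$. Induction gives $\alpha_t\ge1/(2+2C')$ for all $t$.

**(b)** Lemma 1(b) and (6) give
$$F(q')-F(q)\le-\frac1\alpha\mathrm{KL}(q\|q')+\frac12\Big(\rho-\frac m\alpha\Big)\|X^{q'}-X\|^2 .$$
If $\alpha\le m/\rho$, the last term is nonpositive. Otherwise, by (6), it is at most $(\rho/m-1/\alpha)\mathrm{KL}(q\|q')$. This proves (2) with parameter $\sigma_\alpha$. In particular, the search stops no later than the first trial with $\alpha\le m/\rho$. ∎

### A.5 Proof of Theorem 2: Global convergence

The iterates lie in $\mathcal K$, so $R<\infty$ by (F4). By (2), $\Delta_t$ decreases to some $\Delta_\infty\ge0$, and $\mathrm{KL}(q^t\|q^{t+1})\to0$. Write
$$X^t=X^{q^t},\qquad e_t=\nabla u^{t+1}(X^{t+1})-\nabla u^{t+1}(X^t).$$

**(1)** We show that $\|e_t\|\to0$. Each $u^t$ is a convex combination of $u^0$ and earlier potentials $\hat u$. By (F4), these convex functions and their subgradients obey one polynomial bound, uniformly in $t$.

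Take any subsequence. By Arzelà–Ascoli and (F4), it has a further subsequence on which $u^{t+1}\to\bar u$ locally uniformly and $q^t\to\bar q$ in $W_2$. Pinsker's inequality and (F4) show that $q^{t+1}\to\bar q$ in $W_2$ as well. Lower semicontinuity gives $\mathrm{KL}(\bar q\|\pi)<\infty$, so $\bar q$ has a density.

By (F2), both $X^t$ and $X^{t+1}$ converge in probability to $X^{\bar q}$. The convex function $\bar u$ is almost surely differentiable at $X^{\bar q}$. When finite convex functions converge, their subgradients along convergent points tend to the gradient of the limit wherever that gradient exists [20, Theorem 24.5]. Hence both terms of $e_t$ tend to $\nabla\bar u(X^{\bar q})$ in probability. Their fourth moments are bounded, so $\|e_t\|\to0$ on this subsequence. The original subsequence was arbitrary, which proves the claim.

**(2)** Put $s_t=s(q^*,q^t)\ge0$. Parts (a) and (c) of Lemma 1, together with Theorem 1(a), give
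$$s_{t+1}\le s_t-\underline\alpha\,\Delta_\infty+\mathrm{KL}(q^t\|q^{t+1})+R\|e_t\| .$$
The last two terms tend to zero. If $\Delta_\infty>0$, then $s_t$ would eventually be negative. So $\Delta_\infty=0$. By lower semicontinuity, every weak limit point is a minimizer. ∎

### A.6 Proof of Theorem 3: Convergence rate

Fix $t$ and $\lambda\in(0,1]$. Write $\alpha=\alpha_t$ and $W=W_2(q^t,q^*)$. In Lemma 1(c), use
$$\|e\|W\le\frac{\alpha\lambda}2W^2+\frac{\|e\|^2}{2\alpha\lambda}.$$
Since $\alpha\lambda\le1$, inequality (7) gives
$$s_{t+1}\le(1-\alpha)s_t-\alpha\Delta_t+\frac{\alpha(\lambda-\mu)}2W^2+\frac{\mathrm{KL}(q^t\|q^{t+1})}{\alpha\lambda}. \tag{12}$$
Multiply by $\sigma\lambda$ and add (2). The KL terms cancel. Using $s_t\ge0$ and $\sigma\lambda\le1$, we obtain
$$\Delta_{t+1}+\sigma\lambda s_{t+1}\le(1-\sigma\alpha\lambda)(\Delta_t+\sigma\lambda s_t)+\frac{\sigma\alpha\lambda(\lambda-\mu)}2W^2. \tag{13}$$

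**(a)** Take $\lambda=\mu$ and iterate (13). Since $\Delta_0+\sigma\mu s_0\le E_0$, this gives the upper bound on $\Delta_t$. The bound on $E_0$ follows from (11) and Young's inequality.

For the Wasserstein bound, note that $q^*$ is admissible and is a fixed point of (1). As in A.3, the inequality $s(q^t,q^*)\ge0$ then reads
$$h(q^t)-h(q^*)+\langle\nabla V(Z),X^t-Z\rangle\ge0.$$
The $\mu$-convexity of $V$ gives $\Delta_t\ge\frac\mu2W^2$.

**(b)** By (2), the iterates lie in $\mathcal K$, so $R<\infty$. Put
$$Q=\max\{E_0,R^2\},\qquad\lambda_t=\frac{2}{2+\sigma\sum_{i<t}\alpha_i}.$$
We claim that $\Delta_t+\sigma\lambda_ts_t\le\lambda_tQ$. This holds at $t=0$. If it holds at $t$, then (13) and $\lambda_{t+1}\le\lambda_t$ give
$$\Delta_{t+1}+\sigma\lambda_{t+1}s_{t+1}\le\lambda_tQ\Big(1-\frac{\sigma\alpha_t\lambda_t}2\Big)\le\frac{\lambda_tQ}{1+\sigma\alpha_t\lambda_t/2}=\lambda_{t+1}Q .$$
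∎

### A.7 Proof of Theorem 4: Speedup with random bundles

We start with an expected separable overapproximation in the sense of [19]. For $x,v\in\mathbb R^d$, let $v_{\mathcal B}$ keep the blocks of $v$ in $\mathcal B$ and set the others to zero. Replace the independent indicators of $\mathcal B$ by their mean $p$, one at a time. Block curvature is at most $1$, so
$$\mathbb E_{\mathcal B}V(x+v_{\mathcal B})\le V(x+pv)+\frac{p(1-p)}2|v|^2 .$$
The $\rho$-smoothness of $V$ then gives
$$\mathbb E_{\mathcal B}D_V(x+v_{\mathcal B},x)\le\frac{p\omega}2|v|^2. \tag{14}$$
Below we condition on the current state $q$, and put $X=X^q$, $\Delta=\Delta(q)$ and $s=s(q^*,q)$. Note that $\omega\ge m$.

**(a)** Let $v=X^{q^\alpha}-X$. Lemma 1(b), the first inequality in (9), (6) and (14) give
$$\mathbb E_{\mathcal B}\Delta(q^{\alpha,\mathcal B})\le\Delta-\frac p\alpha\mathrm{KL}(q\|q^\alpha)+\frac p2\Big(\omega-\frac m\alpha\Big)\|v\|^2 .$$
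The last term vanishes at $\alpha=m/\omega$. The slack is a sum over blocks, so its new expectation is $(1-p)s+p\,s(q^*,q^\alpha)$.

The derivation of (12) did not use (2). Applying it to $q^\alpha$ with $\lambda=\mu$ gives
$$\mathbb E_{\mathcal B}\big[\Delta(q^{\alpha,\mathcal B})+\mu\,s(q^*,q^{\alpha,\mathcal B})\big]\le(1-p\alpha\mu)\Delta+(1-p\alpha)\mu s\le(1-p\alpha\mu)(\Delta+\mu s).$$
Iterating proves (a).

**(b), step 1.** We show that, when $\psi=0$,
$$\mathrm{KL}(q\|q^\alpha)\ge\alpha^2\mu\,\Delta\qquad\text{for all }\alpha\in(0,1]. \tag{15}$$
Let $S$ be the blockwise transport map from $q$ to $q^*$, so that $Z=S(X)$. By (F3), the eigenvalues $\eta_i$ of $\nabla S(X)-I$ lie in $(-1,m^{-1/2}-1]$ almost surely. The lower bound is strict because $q^*$ has a density.

Let $r_\tau$ be the law of $X+\tau(Z-X)$, for $\tau\in[0,1]$. The change of variables formula [16] and integration by parts give, respectively,
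$$h(r_\tau)-h(q)=-\mathbb E\sum_i\log(1+\tau\eta_i),\qquad\langle\nabla u(X),Z-X\rangle=\mathbb E\sum_i\eta_i .$$
The integration by parts is valid because $S$ is Lipschitz and $q$ has Gaussian tails. With $g(\eta)=\eta-\log(1+\eta)$, define
$$\beta(\tau):=h(r_\tau)-h(q)+\tau\langle\nabla u(X),Z-X\rangle=\mathbb E\sum_ig(\tau\eta_i).$$
Then $\beta(1)=s$. We have
$$g(\tau\eta)=\int_0^\eta\frac{\tau^2y}{1+\tau y}\,dy,\qquad\frac{1+y}{1+\tau y}\le m^{-1/2}\quad\text{for }y\in(-1,m^{-1/2}-1].$$
Hence $\beta(\tau)\le\tau^2m^{-1/2}s$.

Now use (5), the fact that $q^\alpha$ minimizes $G_{u^\alpha}$, the upper curvature bound, and (11):
$$\begin{aligned}
\mathrm{KL}(q\|q^\alpha)&\ge G_{u^\alpha}(q)-G_{u^\alpha}(r_\tau)\\
&\ge\tau\alpha\langle\nabla u(X)-\nabla\hat u(X),Z-X\rangle-\frac{\tau^2}2W^2-\beta(\tau)\\
&\ge\tau\alpha\Delta+\frac\tau2(\alpha\mu-\tau)W^2+\tau\big(\alpha-\tau m^{-1/2}\big)s .
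\end{aligned}$$
Take $\tau=\alpha\mu$. Since $\mu\le m\le\sqrt m$, the last term is nonnegative, and (15) follows.

**(b), step 2.** Put
$$J_{\mathcal B}(\alpha)=\frac1\alpha\sum_{j\in\mathcal B}\mathrm{KL}(q_j\|q_j^\alpha),$$
and let $J$ denote the same sum over all factors. With $\phi_j=\hat u_j-u_j$,
$$\mathrm{KL}(q_j\|q_j^\alpha)=\alpha\int\phi_j\,dq_j+\log\int e^{-\alpha\phi_j}\,dq_j .$$
This is convex in $\alpha$ and vanishes at $0$. So $J_{\mathcal B}$ is nondecreasing.

Let $\bar\alpha$ be the power of $\frac12$ in $\big(\frac m{8\omega},\frac m{4\omega}\big]$, and put $v=X^{q^{\bar\alpha}}-X$. We claim that, for every bundle, the round decreases $F$ by at least
$$\frac12J_{\mathcal B}(\bar\alpha)-\mathbb E_Z D_V(X+v_{\mathcal B},X). \tag{16}$$

- If $\bar\alpha$ satisfies (2), the accepted step is at least $\bar\alpha$. The decrease is then at least $\frac12J_{\mathcal B}(\bar\alpha)$, which is at least (16).
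- If $\bar\alpha$ fails (2), Lemma 1(b) and (9) show that (16) is negative. The decrease is nonnegative.

The step $\bar\alpha$ does not depend on the bundle, so we can average (16) using (14). By (6), $\|v\|^2\le2\bar\alpha J(\bar\alpha)/m$. With (15), the expected decrease is at least
$$pJ(\bar\alpha)\Big(\frac12-\frac{\omega\bar\alpha}m\Big)\ge\frac p4J(\bar\alpha)\ge\frac{p\bar\alpha\mu}4\Delta\ge\frac{pm\mu}{32\,\omega}\Delta .$$
∎

### A.8 Proof of Theorem 5: Sharpness

Take scalar blocks, $\psi=0$, $V=\frac12x^\top Ax$ and $q_j=N(a_j,1/A_{jj})$. Damped updates preserve this form. Put
$$D=\operatorname{diag}(A),\qquad C=D^{-1/2}AD^{-1/2},\qquad z=D^{1/2}a,\qquad g=Cz.$$
A step maps $z$ to $z-\alpha g$, and
$$\Delta=\tfrac12z^\top Cz,\qquad\mathrm{KL}(q\|q^\alpha)=\tfrac12\alpha^2|g|^2 .$$
For $g\ne0$, the test (2) is therefore equivalent to
$$\alpha\,\frac{g^\top Cg}{|g|^2}\le2-\sigma. \tag{17}$$

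For $\lambda\ge1$, let $M_\lambda=(1-c)I+c\mathbf1\mathbf1^\top$ be of size $N$, where $N$ is large enough that $c=\frac{\lambda-1}{N-1}\le\frac12$. This matrix has unit diagonal. Its eigenvalues are $\lambda$ and $1-c\ge\frac12$.

**(a)** Take $A=mM_{\rho/m}$. Its diagonal entries equal $m$ and its spectrum lies in $[\mu,\rho]$, so (S) holds. Start from $z=\mathbf1$. Each round multiplies $z$ by $1-\alpha\rho/m\le-1$.

**(b)** Let $k\ge0$ be the largest integer with $2^{k+1}\le\rho/m$, and put $\lambda=2^{k+1}-\mu>1$. Take
$$A=\begin{pmatrix}1&1-\mu\\1-\mu&1\end{pmatrix}\oplus mM_\lambda .$$
Its diagonal entries are $1$ or $m$, and its spectrum lies in $[\mu,\rho]$. So (S) holds. The matrix $C$ has orthonormal eigenvectors $v_1,v_2$ with eigenvalues $\mu,\lambda$. Start from $z=v_1/\mu+v_2/\lambda$, so that $g=v_1+v_2$.

Whenever $g$ is a nonzero multiple of $v_1\pm v_2$, the quotient in (17) equals $(\mu+\lambda)/2=2^k$. The search then rejects every trial larger than $2^{-k}$ and accepts $2^{-k}$. This is also the exact line search step. It multiplies the two components by $\theta$ and $-\theta$, where
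$$\theta=\frac{\lambda-\mu}{\lambda+\mu}=1-\frac{2\mu}{2^{k+1}}\ge1-\frac{4m\mu}\rho\ge0 .$$
The pattern therefore repeats, and $\Delta_t=\theta^{2t}\Delta_0$.

For a constant step $\alpha$, we have $\max\{|1-\alpha\mu|,|1-\alpha\lambda|\}\ge\theta$. Both initial components are nonzero, and so $\Delta_t\ge\theta^{2t}/(2\lambda)$. ∎

## B Computational Complexities of LS-CAVI and Sequential CAVI

Table 2 compares the upper bounds for smooth, strongly log-concave targets. Constants and the logarithm of the required error reduction are omitted.

**Table 2: Sequential stages and total work.**

| Method | Sequential stages | Factor updates |
|---|---|---|
| Cyclic CAVI [3] | $K^2\kappa^2$ | $K^2\kappa^2$ |
| Random-scan CAVI [14] | $K/\mu$ | $K/\mu$ |
| Undamped parallel CAVI | may diverge | may diverge |
| LS-CAVI, $p=1$ | $\min\{\rho/(m\mu),\kappa^2\}$ | $K\min\{\rho/(m\mu),\kappa^2\}$ |
| Bundles of expected size $P$ | $(K/P+\rho)/(m\mu)$ | $(K+P\rho)/(m\mu)$ |

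A round with line search also uses at most $1+\lceil\log_2(\rho/m)\rceil$ trial evaluations of $F$, and a round with constant damping uses none. For bounded condition number, the fully parallel method uses the same order of factor updates as random scan, with a factor of order $K$ fewer sequential stages.
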